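\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathcal D}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{Consistency implies optimality of the empirical Bayes method\\
in high-dimensional linear models,\\ away from first-order phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a consistent estimate of the prior makes the empirical Bayes method optimal when the number of model parameters is proportional to the number of data.
The setting is the linear model with white Gaussian noise, an arbitrary deterministic design of bounded operator norm, and i.i.d.\ model parameters whose law is unknown within a fixed sub-Gaussian class.
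First, we prove that any consistent estimate of the prior (within this class) and of the noise variance reproduces the oracle posterior marginals, on average over the coordinates, unless the true model sits at a first-order phase transition in the noise level.
In particular, the Bayes risk per parameter is attained asymptotically.
Whenever the mean log marginal likelihood per datum converges, at most countably many noise levels are excluded.
No log-concavity, large-noise or mean-field condition is needed.
Second, we show that the nonparametric maximum marginal likelihood estimate is consistent under explicit conditions on the design.
The results extend to fixed parameter vectors taken in random order, and optimality for the noiseless signal extends to Lipschitz nonlinear forward maps.
The proof rests on an equivalence: there is no first-order transition exactly when the posterior mean of the signal can be approximated by maps whose Lipschitz constants do not grow with the dimension.
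\end{abstract}

\noindent\emph{MSC2020:} Primary 62C12; secondary 62J05, 82B26.\\
\emph{Keywords:} empirical Bayes method, asymptotic optimality, phase transition.

\section{Introduction}

The empirical Bayes method has two stages~\cite{robbins}.
The hyperparameters of the prior and of the noise are first estimated from the data, typically by the maximum marginal likelihood estimate (MMLE)~\cite{akaike}.
The estimate is then substituted into the posterior of the model parameters as if it were the truth.
The method is asymptotically optimal if it performs as well as the oracle who knows the true hyperparameters.
For independent observations of independent parameters this is a classical theorem, even when the whole prior is unknown~\cite{jiangzhang}.

Sato and Fukahata~\cite{sato} studied inverse problems in which the number $M$ of model parameters is proportional to the number $N$ of data.
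They showed consistency of the MMLE for Gaussian linear models with two hyperparameters, and they read consistency as a justification of the second stage.
They also named two places where such a theory might break down: first-order phase transitions, and infinitely many hyperparameters.
Beyond Gaussian priors, the second stage is a problem of its own.
A hyperparameter error $\epsilon$ changes the log posterior density by an amount of order $\epsilon N$, which is unbounded even for $\epsilon=N^{-1/2}$.
At low noise the posterior is a disordered Gibbs measure with many modes, and such measures can be chaotic under vanishing changes of their parameters~\cite{braymoore}.

The existing results that we know avoid this regime.
Consistent estimates of a nonparametric prior in the linear model are due to Mukherjee, Sen and Sen~\cite{mss}, Fan, Guan, Shen and Wu~\cite{fgsw}, and Fan, Shen, Wang and Wu~\cite{fsww}.
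The substituted posterior is analyzed in~\cite{mss,leedeb} when a mean-field approximation is accurate.
The closest work is~\cite{fgsw}, which yields sublinear regret of the nonparametric MMLE under further conditions (see the account in~\cite{fsww}).
There, and in~\cite{fklls} for i.i.d.\ designs, the posterior is controlled through a log-Sobolev inequality, which is available for instance at large noise or for strongly log-concave priors.
Coordinatewise rules bypass the joint posterior, but they do not attain its risk in general~\cite{hanzhang}.

In this study we settle the second stage at every noise level other than a first-order transition, for i.i.d.\ sub-Gaussian priors and all designs of bounded operator norm.
There, every consistent estimate is asymptotically optimal, however slowly it converges and however it depends on the data (Theorem~\ref{th:main}).
This covers the MMLE over an infinite-dimensional family of priors, under explicit design conditions (Theorem~\ref{th:consistency}).
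In this setting, therefore, the number of hyperparameters is no obstacle, and the first-order transition anticipated in~\cite{sato} is the only possible one.

\section{Problem setting and preliminary}

This section defines the model, the notion of optimality and the first-order transition, and collects the known inequalities that we use.

\subsection{Model family and selection}

Fix $L\ge1$.
For each $N$, let $H$ be a deterministic $N\times M$ matrix with columns $h_1,\dots,h_M$, such that
\begin{equation}
\|H\|_{\rm op}\le L,\qquad N/L\le M\le LN .
\label{eq:design}
\end{equation}
The model is
\begin{equation}
d=x+\sqrt v\,z,\qquad x=Ha,\qquad a_1,\dots,a_M\ \text{i.i.d.}\sim g,\qquad z\sim\mathcal N(0,I_N),
\label{eq:model}
\end{equation}
with $a$ and $z$ independent.
We call $x$ the signal.
The hyperparameter $\beta=(g,v)$ ranges over
\[
\mathcal B_L=\mathcal G_L\times[1/L,L],\qquad
\mathcal G_L=\Big\{g:\int e^{t^2/L^2}g(dt)\le2\Big\}.
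\]
We use the metric $\dist(\beta,\beta')=W_2(g,g')+|v-v'|$, where $W_2$ is the quadratic Wasserstein distance.
On $\mathcal G_L$, convergence in $W_2$ is the same as weak convergence, and $\mathcal B_L$ is compact.
For large enough $L$, the class contains any given discrete bounded prior, Gaussian spike-and-slab prior or finite Gaussian mixture.

Let $P_\beta$ be the law of $(a,d)$, let $p_\beta$ be the density of $d$ (the marginal likelihood), and let $\pi_{\beta,j}$ be the posterior law of $a_j$ given $d$.
The true hyperparameter $\beta_0=(g_0,v_0)\in\mathcal B_L$ does not depend on $N$.
An \emph{estimate} is a measurable function $\hat\beta=(\hat g,\hat v)$ of $d$ with values in $\mathcal B_L$.
It is \emph{consistent} if $\dist(\hat\beta,\beta_0)\to0$ in probability.
This includes parametric subfamilies and the case of known noise, $\hat v\equiv v_0$.

We measure the error of the second stage by
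\begin{equation}
\Delta_N=\frac1M\sum_{j=1}^M\E\,W_2^2\big(\pi_{\hat\beta,j},\pi_{\beta_0,j}\big).
\label{eq:Delta}
\end{equation}
Let $\bar a_\beta$ be the posterior mean of $a$ under $\beta$.
Since $W_2$ dominates the distance between means,
\begin{equation}
0\le\E|\bar a_{\hat\beta}-a|^2-\E|\bar a_{\beta_0}-a|^2=\E|\bar a_{\hat\beta}-\bar a_{\beta_0}|^2\le M\Delta_N .
\label{eq:regret}
\end{equation}
Thus $\Delta_N\to0$ implies asymptotic optimality in the sense of Robbins.
It also implies that the posterior standard deviations agree with those of the oracle in mean square.

Throughout, $C$ denotes constants that depend only on $L$, and $\KL$ is the Kullback--Leibler divergence.
All statements also apply along subsequences of $N$.

\subsection{Properties of the marginal likelihood and first-order transitions}
\label{sec:prelim}

Put $m_\beta(y)=\E_\beta[x\,|\,d=y]$.
Tweedie's formula~\cite{robbins} gives the score $s_\beta(y):=\nabla\ln p_\beta(y)=(m_\beta(y)-y)/v$.
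Define
\begin{equation}
S(\beta)=-\E_\beta\ln p_\beta(d),\qquad J(\beta)=\E_\beta|s_\beta(d)|^2,\qquad
R(\beta)=\E_\beta|x-m_\beta(d)|^2=Nv-v^2J(\beta).
\label{eq:SJR}
\end{equation}
De Bruijn's identity states that $\partial S/\partial v=J/2$.
Moreover, $J$ is nonincreasing in $v$ and $0\le J\le N/v$~\cite{stam}.
Hence $S$ is concave in $v$, and a first-order transition is a kink that survives in $S/N$.
We call $\beta_0$ \emph{regular} if
\begin{equation}
\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \frac{J(g_0,v_0-\epsilon)-J(g_0,v_0+\epsilon)}N=0
\qquad(\text{no first-order transition}).
\label{eq:regular}
\end{equation}
By eq.~\eqref{eq:SJR}, this says that the oracle risk $R/N$ has no jump at $v_0$.

If $S(g_0,\cdot)/N$ converges, its limit is concave, and eq.~\eqref{eq:regular} holds at every point where the limit is differentiable.
This is all but countably many $v_0$.
In general, the functions $S(g_0,\cdot)/N$ are locally uniformly bounded and Lipschitz, so every subsequence has a further subsequence along which they converge.
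Kinks do occur for non-Gaussian priors, for example with Gaussian random designs~\cite{reevespfister,barbier}.

We use three known results.
\begin{enumerate}
\item[(F1)] (Polyanskiy and Wu~\cite[Proposition~2]{pw}.) The density $p$ of $X+\sqrt v\,z$, with $X$ independent of $z$, satisfies $|\nabla\ln p(y)|\le(3|y|+4\E|X|)/v$.
\item[(F2)] (Bolley and Villani~\cite{bv}.) If $\nu\in\mathcal G_L$ or $\nu=\mathcal N(0,1)$, then $W_2^2(\mu,\nu)\le C(\sqrt D+D)$ for every $\mu$, where $D=\KL(\mu\|\nu)$.
\item[(F3)] (Guo, Shamai and Verd\'u~\cite{gsv}.) Write $\mmse(F|Y)=\E|F-\E[F|Y]|^2$. If $\E|F|^2<\infty$ and $b_\lambda=\sqrt\lambda F+w$, with $w$ standard Gaussian and independent of $(F,d)$, then
\[
I(F;b_\lambda|d)=\frac12\int_0^\lambda\mmse(F|d,b_t)\,dt ,
\]
and the integrand is nonincreasing.
\end{enumerate}

For a product of $n$ laws as in (F2), we couple the coordinates one at a time, following Marton~\cite{marton}.
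The chain rule and Jensen's inequality then give $W_2^2\le C(\sqrt{nD}+D)$.
Applied to $(a,z)$, this shows that for any law $Q$ of $(a,d)$ and $0<\delta\le1$,
\begin{equation}
\KL(Q\|P_\beta)\le\delta N\quad\Longrightarrow\quad W_2^2(Q,P_\beta)\le C\sqrt\delta\,N .
\label{eq:transport}
\end{equation}
Call $\Psi$ \emph{$K$-pseudo-Lipschitz} if $|\Psi(u)-\Psi(u')|\le K(\sqrt N+|u|+|u'|)|u-u'|$.
For such a function of $(a,d)$, the Cauchy--Schwarz inequality gives
\begin{equation}
\KL(Q\|P_\beta)\le\delta N\quad\Longrightarrow\quad|\E_Q\Psi-\E_{\beta}\Psi|\le CK\delta^{1/4}N .
\label{eq:pseudo}
\end{equation}
The same holds if $\Psi$ also depends on an independent standard Gaussian vector of dimension at most $LN$.

By (F1), $\ln p_\beta$ is $C$-pseudo-Lipschitz.
Coordinatewise coupling gives $W_2(p_\beta,p_{\beta'})\le C\sqrt N\dist(\beta,\beta')$.
Therefore
\[
\KL(p_\beta\|p_{\beta'})+S(\beta)-S(\beta')=\int(p_{\beta'}-p_\beta)\ln p_{\beta'}\le CN\dist(\beta,\beta').
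\]
Exchanging $\beta$ and $\beta'$, we obtain
\begin{equation}
|S(\beta)-S(\beta')|+\KL(p_\beta\|p_{\beta'})\le CN\dist(\beta,\beta').
\label{eq:continuity}
\end{equation}

Regularity consequently passes to any sequence $(g_N,v_N)\to\beta_0$.
Indeed, for small fixed $\epsilon$, concavity and eq.~\eqref{eq:continuity} (with $2L$ for $L$) give
\[
\tfrac\epsilon2J(g_N,v_N-\epsilon)\le S(g_N,v_N-\epsilon)-S(g_N,v_N-2\epsilon)\le\tfrac\epsilon2J(g_0,v_0-2\epsilon)+o(N),
\]
and likewise $J(g_N,v_N+\epsilon)\ge J(g_0,v_0+2\epsilon)-o(N)$.
For regular $\beta_0$ we thus have
\begin{equation}
\lim_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \frac{J(g_N,v_N-\epsilon)-J(g_N,v_N+\epsilon)}N=0 .
\label{eq:regularN}
\end{equation}

\section{Optimality of the empirical Bayes method in linear models}
\label{sec:main}

We regard the empirical Bayes posterior as a perturbation of a fixed model with divergence $o(N)$, and we show that no such perturbation moves the posterior marginals.
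Until Theorem~\ref{th:stability} is proved, $\beta_0$ is regular and $\beta_N=(g_N,v_N)\to\beta_0$ is a deterministic sequence in $\mathcal B_L$.
We write $P,p,m,s,v$ for the quantities at $\beta_N$, and $S(t),J(t),R(t)$ for those at $(g_N,t)$.
Unmarked expectations refer to $P$.

\subsection{Local analysis}
\label{sec:local}

The aim of this subsection is to approximate the Bayes rule of $P$ by a Lipschitz map.
We treat the signal first and the model parameters second.

We begin by bounding how much information a perturbation can create.
Let $F:\R^M\to\R^n$ be $L$-Lipschitz, with $n\le LN$ and $|F(0)|^2\le LN$.
Under both $P$ and a perturbed law $Q$, adjoin the side observation
\begin{equation}
b=\sqrt\lambda\,F(a)+w,\qquad 0<\lambda\le1,
\label{eq:side}
\end{equation}
where $w\sim\mathcal N(0,I_n)$ is independent of $(a,d)$.
Suppose $\KL(Q\|P)\le\delta N$.
Let $Y$ be either $d$ or $(d,b)$, and let $p_Y$ be its density under $P$.
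The differential entropy of $Y$ under $Q$ equals $-\E_Q\ln p_Y-\KL(Q_Y\|P_Y)$, and the last divergence lies in $[0,\delta N]$.
By (F1), applied after dividing $d$ by $\sqrt v$, the function $\ln p_Y(Y)$ is $C$-pseudo-Lipschitz in $(a,d,w)$.
By eq.~\eqref{eq:pseudo}, the entropies of $Y$ under $Q$ and $P$ therefore differ by at most $C\delta^{1/4}N$.
Now $I(F;b|d)$ is the entropy of $(d,b)$ minus the entropies of $d$ and $w$.
Two applications of (F3) give
\[
\tfrac\lambda2\mmse_Q(F|d)\ge I_Q(F;b|d)\ge I_P(F;b|d)-C\delta^{1/4}N\ge\tfrac\lambda2\mmse_P(F|d,b)-C\delta^{1/4}N .
\]
This proves the following.

\begin{lemma}[A perturbation is worth no more than a weak side observation]\label{le:nogain}
For $F$ and $b$ as above, if $\KL(Q\|P)\le\delta N$ with $0<\delta\le1$, then
\[
\mmse_Q(F|d)\ge\mmse_P(F|d,b)-C\delta^{1/4}N/\lambda .
\]
\end{lemma}

Suppose in addition that $d$ has the same density $p$ under $Q$ as under $P$.
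Put $s_Q(y)=(\E_Q[x|d=y]-y)/v$, and let $\epsilon>0$ be small in terms of $L$.
We bound the norm of $s_Q$ from above and its correlation with $s$ from below.

For the norm, take $F=x$ and $\lambda=(v-\epsilon)^{-1}-v^{-1}$.
Under $P$, the pair $(d,b)$ is equivalent to one observation of $x$ with noise variance $v-\epsilon$.
Lemma~\ref{le:nogain} and eq.~\eqref{eq:pseudo} give
\[
v^2\E|s_Q|^2=\E_Q|d-x|^2-\mmse_Q(x|d)\le Nv-R(v-\epsilon)+C\delta^{1/4}N/\epsilon .
\]
By eq.~\eqref{eq:SJR},
\begin{equation}
\E|s_Q|^2\le J(v-\epsilon)+C(\epsilon+\delta^{1/4}/\epsilon)N .
\label{eq:norm}
\end{equation}

For the correlation, the Gibbs variational principle gives, for all $y$ and $\xi$,
\[
\ln\frac{p(y+\xi)}{p(y)}
=\ln\E\big[e^{(x-y)\cdot\xi/v}\,\big|\,d=y\big]-\frac{|\xi|^2}{2v}
\ \ge\ s_Q(y)\cdot\xi-\frac{|\xi|^2}{2v}-\KL\big(Q(\cdot|y)\,\|\,P(\cdot|y)\big).
\]
Draw $(a,d)$ from $P$, and substitute $y=d$ and $\xi=c(d-x)$, where $c>0$ solves $(1+c)^2v=v+\epsilon$.
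Then $d+\xi$ is a data vector with noise variance $v+\epsilon$, so $\E\ln p(d+\xi)\le-S(v+\epsilon)$.
Also $\E[\xi|d]=-cv\,s(d)$.
Taking expectations,
\[
cv\,\E[s_Q\cdot s]\ge S(v+\epsilon)-S(v)-\tfrac12c^2N-\delta N\ge\tfrac\epsilon2J(v+\epsilon)-\tfrac12c^2N-\delta N .
\]
Since $\epsilon/C\le cv\le\epsilon/2$, it follows that $\E[s_Q\cdot s]\ge J(v+\epsilon)-C(\epsilon+\delta/\epsilon)N$.
Together with eq.~\eqref{eq:norm} and $\E|s|^2\le J(v-\epsilon)$, this yields
\begin{equation}
\E|s_Q-s|^2\le2\big[J(v-\epsilon)-J(v+\epsilon)\big]+C(\epsilon+\delta^{1/4}/\epsilon)N .
\label{eq:signalstability}
\end{equation}

We apply eq.~\eqref{eq:signalstability} to a particular $Q$.
The map $m$ is the gradient of the convex function $|y|^2/2+v\ln p(y)$.
For $\rho>0$, the equation $y_\rho+\rho\,m(y_\rho)=y$ therefore has a unique solution $y_\rho$.
The Yosida approximation $m_\rho(y)=m(y_\rho)$ is $1/\rho$-Lipschitz and satisfies $|m_\rho|\le|m|$~\cite[Chapter~II]{brezis}.
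Let $Q_\rho$ have data density $p$ and conditional law $P(a\in\cdot\,|d=y_\rho)$ at $d=y$.
The posteriors at $y$ and $y_\rho$ are exponential tilts of each other, so the sum of their divergences in the two directions is
\[
\frac{(y-y_\rho)\cdot(m(y)-m_\rho(y))}{v}=\frac{\rho\,m_\rho(y)\cdot(m(y)-m_\rho(y))}{v}\le\frac{\rho|m(y)|^2}{4v}.
\]
Hence $\KL(Q_\rho\|P)\le C\rho N$.
Equations~\eqref{eq:signalstability} and~\eqref{eq:regularN} now give
\begin{equation}
\lim_{\rho\downarrow0}\ \limsup_{N\to\infty}\ \frac1N\E|m_\rho(d)-m(d)|^2=0 .
\label{eq:yosida}
\end{equation}

We will need the Lipschitz property along the $M$ lines $y+\R h_j$ simultaneously.
Put $s_\rho(y)=(m_\rho(y)-y)/v$, whose Lipschitz constant is at most $\Lambda_\rho=L(1+1/\rho)$.
Smooth it by setting $\tilde s(y)=\E s_\rho(y+\alpha z)$ with $\alpha>0$, so that $|\tilde s-s_\rho|\le\Lambda_\rho\alpha\sqrt N$.
Shifting $y$ by $th_j$ amounts to multiplying the law of $z$ by a density with second moment $e^{t^2|h_j|^2/\alpha^2}$.
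By the Cauchy--Schwarz inequality,
\[
\big[h_j\cdot(\tilde s(y+th_j)-\tilde s(y'+th_j))\big]^2\le e^{t^2L^2/\alpha^2}\,\E\big[h_j\cdot(s_\rho(y+\alpha z)-s_\rho(y'+\alpha z))\big]^2 .
\]
The vector paired with $h_j$ on the right does not depend on $j$.
We can therefore sum over $j$, using
\begin{equation}
\sum_j(h_j\cdot u)^2\le L^2|u|^2 .
\label{eq:bessel}
\end{equation}
Choosing first $\rho$ and then $\alpha$ small, we obtain the next lemma.

\begin{lemma}[Lipschitz approximation of the score]\label{le:score}
For every $\eta>0$ there are a constant $\Lambda$, independent of $N$, and maps $\tilde s:\R^N\to\R^N$ such that $\E|\tilde s(d)-s(d)|^2\le\eta N$ for all large $N$, and
\[
\sum_j\big[h_j\cdot(\tilde s(y+th_j)-\tilde s(y'+th_j))\big]^2\le\Lambda e^{\Lambda t^2}|y-y'|^2\qquad\text{for all }y,y',t .
\]
\end{lemma}

The score determines only the posterior mean of $Ha$, and $H$ may have a large kernel.
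However, the posterior of $a_j$ can be recovered from the score along the whole line $d+\R h_j$.
To do so, we treat $a_jh_j$ as an additive noise and use an approximate form of Tweedie's formula for non-Gaussian noise (cf.~\cite{raphan}).

\begin{lemma}[Lipschitz approximation of the posterior marginals]\label{le:marginals}
Let $\varphi:\R\to[-1,1]$ be $1$-Lipschitz, let $F(a)=(\varphi(a_j))_{j\le M}$, and let $0<\eta<1$.
There are $\lambda\in(0,1]$ and $\Lambda<\infty$, independent of $N$, and $\Lambda$-Lipschitz maps $U:\R^N\to[-1,1]^M$ such that, with $b$ as in eq.~\eqref{eq:side},
\[
\E\big|\E[F|d,b]-U(d)\big|^2\le C\eta N\qquad\text{for all large }N .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:marginals}]
Write $\mu_j=\E[\varphi(a_j)|d,b]$.
Let $p_b$ be the density of $d$ given $b$, and let $s_b=\nabla\ln p_b$.
Given $b$, the $a_j$ are independent, with laws that we denote by $g^{(j)}$.
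By Pinsker's inequality, $\E\|g^{(j)}-g_N\|_{\rm TV}\le\sqrt\lambda$.
The constant $\lambda$ will be chosen last.

\emph{Step 1: the side observation hardly changes the score.}
Let $d_t$ denote data with noise variance $t$, and let $J(t|b)$ be the Fisher information of $d_t$ given $b$, averaged over $b$.
De Bruijn's identity gives
\[
\frac12\int_{v-\epsilon}^v[J(t|b)-J(t)]\,dt=I(b;d_{v-\epsilon})-I(b;d_v)\le I(b;a)\le\frac{\lambda M}2 .
\]
Both Fisher informations are nonincreasing in $t$, and $s(d)=\E[s_b(d)|d]$.
Hence
\[
\E|s_b-s|^2=J(v|b)-J(v)\le J(v-\epsilon)-J(v)+\lambda M/\epsilon .
\]
By eq.~\eqref{eq:regularN}, for any $\eta'>0$ there is thus a map $\tilde s$ as in Lemma~\ref{le:score} such that
\begin{equation}
\E|s_b(d)-\tilde s(d)|^2\le\eta'N\qquad\text{for all small }\lambda\text{ and all large }N .
\label{eq:sb}
\end{equation}

\emph{Step 2: short columns.}
If $|h_j|<\eta$, let $U_j$ be the constant $\int\varphi\,dg_N$.
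Since $a_j$ is independent of the other coordinates $a_{-j}$,
\[
I(a_j;d,b)\le I(a_j;d,b\,|\,a_{-j})\le C|h_j|^2+\lambda/2 .
\]
Pinsker's inequality gives $\E|\mu_j-U_j|\le C\eta$ once $\lambda\le\eta^2$.
From now on $|h_j|\ge\eta$.

\emph{Step 3: deconvolution along a line.}
The covariance of $d$ is at most $CI$.
By Chebyshev's inequality, there is $K=K(\eta,L)$ such that $d$ lies in the slab
\[
A_j=\{y:|h_j\cdot(y-\E d)|\le K|h_j|^2\}
\]
with probability at least $1-\eta$.
For each $y$, the set $\{t:y+th_j\in A_j\}$ is an interval of length $2K$.

Let $\gamma$ be the density of $\mathcal N(0,\tau)$, where $\tau=1/(2L^3)$.
The Fourier transform of $g_0*\gamma$ is analytic and not identically zero, so it is nonzero almost everywhere.
By Plancherel's theorem, the functions $\kappa*g_0*\gamma$, with $\kappa$ continuous and compactly supported, are dense in $L^2(\R)$.
Choose such a $\kappa$, supported in $[-T,T]$, with
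\[
\|e_{g_0}\|_{L^2}\le\eta/\sqrt{2K},\qquad\text{where }e_g:=(\varphi g)*\gamma-\kappa*g*\gamma .
\]
The function $e_g$ is the $g$-integral of a bounded continuous map from $\R$ to $L^2(\R)$.
Hence $g\mapsto e_g$ is weakly continuous, and Lipschitz in total variation.
It follows that $\E\|e_{g^{(j)}}\|_{L^2}\le2\eta/\sqrt{2K}$ for small $\lambda$ and large $N$.

The matrix $vI-\tau h_jh_j^{\rm T}$ is positive definite.
We may therefore write $d=d^{(j)}+(a_j+\zeta)h_j$, where $\zeta\sim\gamma$ and where $d^{(j)},a_j,\zeta$ are independent given $b$.
If $q_j$ is the density of $d^{(j)}$ given $b$, then at $d=y$,
\[
\mu_j\,p_b(y)-\int\kappa(t)\,p_b(y-th_j)\,dt=\int q_j(y-th_j)\,e_{g^{(j)}}(t)\,dt .
\]
The integral of the absolute value of the right-hand side over $A_j$ is at most
\[
\int q_j(y)\int_{\{t:\,y+th_j\in A_j\}}|e_{g^{(j)}}(t)|\,dt\,dy\le\sqrt{2K}\,\|e_{g^{(j)}}\|_{L^2}.
\]
Define
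\[
\ell_j(t)=\ln\frac{p_b(d-th_j)}{p_b(d)}=-\int_0^th_j\cdot s_b(d-uh_j)\,du .
\]
We have shown that
\begin{equation}
\E\Big[\,\Big|\mu_j-\int\kappa(t)e^{\ell_j(t)}dt\Big|\;\mathbf 1\{d\in A_j\}\Big]\le2\eta .
\label{eq:tweedie}
\end{equation}
The ratio $e^{\ell_j(t)}$ is the conditional mean, given $(d,b)$, of $\exp(t\,h_j\cdot z/\sqrt v-t^2|h_j|^2/2v)$.
Thus $\E e^{2\ell_j(t)}\le e^{CT^2}$ for $|t|\le T$.
Choose $B$ with $\|\kappa\|_{L^1}e^{CT^2-B}\le\eta$.
Replacing $\ell_j$ by $\min(\ell_j,B)$ then changes the left-hand side of eq.~\eqref{eq:tweedie} by at most $\eta$.

\emph{Step 4: substitution of the Lipschitz score.}
Let $U_j(y)$ be the projection onto $[-1,1]$ of
\[
\int\kappa(t)\,e^{\min(\tilde\ell_j(t;y),B)}\,dt,\qquad\tilde\ell_j(t;y)=-\int_0^th_j\cdot\tilde s(y-uh_j)\,du .
\]
The function $\ell\mapsto e^{\min(\ell,B)}$ is $e^B$-Lipschitz, so
\[
|U_j(y)-U_j(y')|^2\le2T\|\kappa\|_{L^1}^2e^{2B}\int_{-T}^T\big[h_j\cdot(\tilde s(y-uh_j)-\tilde s(y'-uh_j))\big]^2du .
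\]
By Lemma~\ref{le:score}, $U$ is Lipschitz with a constant independent of $N$.

For $|u|\le T$, a change of variables and the Cauchy--Schwarz inequality give
\[
\E\big|h_j\cdot(s_b-\tilde s)(d-uh_j)\big|
=\E\big[|h_j\cdot(s_b-\tilde s)(d)|\,e^{\ell_j(-u)}\big]
\le e^{CT^2}\big(\E[h_j\cdot(s_b-\tilde s)(d)]^2\big)^{1/2}.
\]
By eqs.~\eqref{eq:bessel} and~\eqref{eq:sb}, the sum of these terms over $j$ is at most $Ce^{CT^2}\sqrt{\eta'}N$.
Since $|\mu_j|\le1$, projecting onto $[-1,1]$ does not increase the error, and the event $d\notin A_j$ contributes at most $2\eta$.
Altogether,
\[
\sum_j\E|\mu_j-U_j(d)|\le C\eta N+CT\|\kappa\|_{L^1}e^{B+CT^2}\sqrt{\eta'}\,N .
\]
The quantities $\kappa,T,B$ were fixed without reference to $\eta'$ or $\lambda$.
We choose $\eta'$ so that the last term is at most $\eta N$, and then $\lambda$ small enough for Steps~1--3.
The lemma follows from $|\mu_j-U_j|^2\le2|\mu_j-U_j|$.
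\end{proof}

\subsection{Global analysis: A complete proof}

A Lipschitz rule has the same risk under $Q$ as under $P$, to leading order.
By Lemma~\ref{le:nogain}, no rule can do much better under $Q$ than the Bayes rule with side observation does under $P$.
The map $U$ must therefore be close to the Bayes rule of every perturbation $Q$ at once.

\begin{theorem}[Stability of the posterior marginals]\label{th:stability}
Assume eq.~\eqref{eq:design}, let $\beta_0$ be regular, and let $\beta_N\to\beta_0$ in $\mathcal B_L$.
Let $Q$ and $Q'$ be laws of $(a,d)$, depending on $N$, that have the same marginal law of $d$ and satisfy
$\KL(Q\|P_{\beta_N})+\KL(Q'\|P_{\beta_N})=o(N)$.
Then
\[
\frac1M\sum_{j=1}^M\E_Q\,W_2^2\big(Q(a_j\in\cdot\,|d),\,Q'(a_j\in\cdot\,|d)\big)\to0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:stability}]
Take $\varphi,F,\eta,\lambda,U$ as in Lemma~\ref{le:marginals}.
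The function $|F(a)-U(d)|^2$ is pseudo-Lipschitz with a constant independent of $N$.
Equation~\eqref{eq:pseudo} and Lemma~\ref{le:nogain} give
\begin{equation}
\begin{aligned}
\E_Q\big|\E_Q[F|d]-U(d)\big|^2
&=\E_Q|F-U(d)|^2-\mmse_Q(F|d)\\
&\le\E|F-U(d)|^2-\mmse_P(F|d,b)+o(N)\\
&=\E\big|\E[F|d,b]-U(d)\big|^2+o(N)\ \le\ C\eta N+o(N).
\end{aligned}
\label{eq:core}
\end{equation}
The same bound holds for $Q'$, with the same $U$.
Since $\eta$ is arbitrary,
\begin{equation}
\frac1M\sum_j\E_Q\big(\E_Q[\varphi(a_j)|d]-\E_{Q'}[\varphi(a_j)|d]\big)^2\to0 .
\label{eq:testfunctions}
\end{equation}
By scaling, this holds for every bounded Lipschitz $\varphi$.

For laws $\nu,\nu'$ on $\R$, let $\nu_K,\nu'_K$ be their images under projection onto $[-K,K]$.
Then
\[
W_2^2(\nu,\nu')\le6K\,W_1(\nu_K,\nu'_K)+3\int(|t|-K)_+^2\,(\nu+\nu')(dt).
\]
Apply this to the two conditional laws of $a_j$, and average over $j$ and $d$.
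The distance $W_1$ is a supremum over the $1$-Lipschitz functions on $[-K,K]$ that vanish at $0$.
These form a totally bounded set in the uniform norm, so eq.~\eqref{eq:testfunctions} shows that the first term tends to zero.
By eq.~\eqref{eq:pseudo}, the second term tends to $6\int(|t|-K)_+^2\,g_0(dt)$.
Letting $K\to\infty$ completes the proof.
\end{proof}

It remains to place the empirical Bayes posterior within divergence $o(N)$ of one deterministic model.
The estimated prior may be singular with respect to $g_0$, so we first round the model parameters.
Let $\beta_*\in\mathcal B_L$ and $r_N\to0$.
There are then a rounding $t\mapsto[t]$ to a lattice of mesh $\theta_N\to0$, with $\theta_N\ge N^{-1/2}$, and sequences $\beta_N^\pm\to\beta_*$ in $\mathcal B_{2L}$, such that
\begin{equation}
e^{-o(N)}P_{\beta_N^-}\le[P_\beta]\le e^{o(N)}P_{\beta_N^+}
\qquad\text{uniformly over }\beta\in\mathcal B_L\text{ with }\dist(\beta,\beta_*)\le r_N .
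\label{eq:bracket}
\end{equation}
Here $[P_\beta]$ is the law of $([a],d)$ under $P_\beta$, and the inequalities are between measures.
The elementary derivation of ineq.~\eqref{eq:bracket} is given after the references.

\begin{theorem}[Consistency implies optimality]\label{th:main}
Consider the model~\eqref{eq:model} under eq.~\eqref{eq:design}, with $\beta_0\in\mathcal B_L$.
Let $\hat\beta$ be any consistent estimate with values in $\mathcal B_L$.
\begin{enumerate}
\item[(i)] If $\beta_0$ is regular, then $\Delta_N\to0$. In particular,
\[
\frac1M\E|\bar a_{\hat\beta}-a|^2-\frac1M\E|\bar a_{\beta_0}-a|^2\to0 .
\]
\item[(ii)] Without assuming regularity, suppose that $\hat\beta$ is consistent at $(g_0,v_0)$ for every $v_0$ in an interval $\mathcal V\subset[1/L,L]$. (It may depend measurably on $v_0$.) Then $\int_{\mathcal V}\Delta_N\,dv_0\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
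The posterior $\pi$ of $a$ under $\beta$ minimizes $\KL(\pi\|g^{\otimes M})+\E_\pi|d-Ha|^2/2v$.
Comparison with the prior gives $\KL(\pi\|g^{\otimes M})\le C(N+|d|^2)$.
The variational principle then gives, for every $\beta\in\mathcal B_L$,
\begin{equation}
\E_\pi|a|^2\le L^2\big[\KL(\pi\|g^{\otimes M})+M\ln2\big]\le C(N+|d|^2).
\label{eq:ui}
\end{equation}
Since $\E|d|^4\le CN^2$, we have $\Delta_N\le C$, and events of vanishing probability contribute $o(1)$ to $\Delta_N$.
Choose $r_N\to0$ so that $\dist(\hat\beta,\beta_0)>r_N$ has vanishing probability, and reset $\hat\beta=\beta_0$ on that event.

Apply ineq.~\eqref{eq:bracket} with $\beta_*=\beta_0$.
Let $Q'$ be the true law of $([a],d)$, and let $p^\star=p_{\beta_0}$ be the true data density.
By ineq.~\eqref{eq:bracket} and eq.~\eqref{eq:continuity},
\begin{equation}
Q'\le e^{o(N)}P_{\beta_N^+},\qquad \KL(p^\star\|p_{\beta_N^-})=o(N).
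\label{eq:truth}
\end{equation}
Given $d$, draw $\tilde a$ from the posterior under $\hat\beta(d)$, and let $Q$ be the law of $([\tilde a],d)$.
At a lattice point $k$ and a data value $y$, its density satisfies
\[
Q(k,y)=\frac{p^\star(y)}{p_{\hat\beta(y)}(y)}\,[P_{\hat\beta(y)}](k,y)
\le e^{o(N)}\,\frac{p^\star(y)}{p_{\beta_N^-}(y)}\,P_{\beta_N^+}(k,y).
\]
Here we used the lower bound of ineq.~\eqref{eq:bracket} in the denominator and the upper bound in the numerator.
Consequently,
\[
\KL(Q\|P_{\beta_N^+})\le o(N)+\KL(p^\star\|p_{\beta_N^-})=o(N).
\]
Theorem~\ref{th:stability}, with $2L$ for $L$, now applies to $Q$ and $Q'$.
Rounding moves each marginal by at most $\theta_N$ in $W_2$, so $\Delta_N\to0$.
Equation~\eqref{eq:regret} completes (i).

For (ii), take any subsequence.
By \S\ref{sec:prelim}, it has a further subsequence along which all but countably many $v_0$ are regular.
Along that subsequence, $\int_{\mathcal V}\Delta_N\,dv_0\to0$ by (i) and bounded convergence.
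Hence the whole sequence converges.
\end{proof}

\section{Essentials and generalization}

Theorem~\ref{th:main} takes consistency as its input.
We verify this input for the MMLE in \S\ref{sec:consistency}.
The proof used the true law essentially only through eq.~\eqref{eq:truth}, which lets us treat fixed model parameters in \S\ref{sec:compound}.
Linearity was needed only to pass from the signal to the model parameters, which leads to \S\ref{sec:nonlinear}.

\subsection{Consistency of the MMLE with infinitely many hyperparameters}
\label{sec:consistency}

For $n\ge3$, the $n$-th cumulant of $h_i\cdot d$ is $\sum_j(h_i\cdot h_j)^n$ times the $n$-th cumulant of $g$.
In the spirit of the method of moments~\cite{fsww}, this suggests the condition
\begin{equation}
\liminf_{N\to\infty}\frac1N\sum_{i,j}(h_i\cdot h_j)^n>0\qquad\text{for }n=1\text{ and for all sufficiently large }n .
\label{eq:visible}
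\end{equation}
Let $c\in(0,1)$ be a constant.
Condition~\eqref{eq:visible} holds if $H$ has nonnegative entries and $\|H\|_{\rm F}^2\ge cN$, as for a local blurring operator.
It also holds if $|\sum_jh_j|^2\ge cN$, $|h_i|\ge c$ and $h_i\cdot h_j\ge-(1-c)|h_i|^2$ for all $i,j$.
Indeed, eq.~\eqref{eq:bessel} then gives $\sum_j(h_i\cdot h_j)^n\ge|h_i|^{2n}[1-(1-c)^{n-2}L^2/c^2]$.
Neither case requires $M\le N$.

When $v$ is estimated, we must also separate the variance of the prior from that of the noise.
As in the Gaussian case~\cite{sato}, we need a spectrum that is not flat:
\begin{equation}
\liminf_{N\to\infty}\frac1N\min_{t\in\R}\|HH^{\rm T}-tI\|_{\rm F}^2>0 .
\label{eq:notflat}
\end{equation}

\begin{theorem}[Consistency and optimality of the nonparametric MMLE]\label{th:consistency}
Assume eqs.~\eqref{eq:design} and~\eqref{eq:visible}, and either $\hat v\equiv v_0$ or eq.~\eqref{eq:notflat}.
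Then every estimate in $\mathcal B_L$ with
\[
\ln p_{\hat\beta}(d)\ge\ln p_{\beta_0}(d)-o_p(N)
\]
is consistent.
In particular, the MMLE over any closed subset of $\mathcal B_L$ containing $\beta_0$ is consistent, and it satisfies $\Delta_N\to0$ if $\beta_0$ is regular.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:consistency}]
Suppose that consistency fails.
By compactness, along a subsequence the law of $\hat\beta$ converges to a limit whose support contains some $\beta_1=(g_1,v_1)\ne\beta_0$.
Letting $r_N\to0$ slowly, we obtain data events of probability at least $1/N$ on which
\[
\dist(\hat\beta,\beta_1)\le r_N\qquad\text{and}\qquad p^\star(d)\le e^{r_NN}p_{\hat\beta}(d),
\]
where again $p^\star=p_{\beta_0}$.
Let $q$ be the density of $d$ conditioned on this event.
Then $q\le Np^\star$.
Inequality~\eqref{eq:bracket} at $\beta_*=\beta_1$ also gives $q\le e^{o(N)}p_{\beta_N^+}$, with $\beta_N^+\to\beta_1$.
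Extend $q$ to a law of $(a,d)$ by each of the two posteriors, and apply eq.~\eqref{eq:transport} to both.
The triangle inequality yields
\begin{equation}
W_2^2(p_{\beta_0},p_{\beta_1})=o(N).
\label{eq:W2close}
\end{equation}

Let $c_n$ be the difference between the $n$-th cumulants of $g_1$ and $g_0$.
Comparing means in eq.~\eqref{eq:W2close} gives $c_1^2|\sum_jh_j|^2=o(N)$, so $c_1=0$.
Let $X_0,X_1$ be the centered data vectors under $\beta_0,\beta_1$, coupled so that $\E|X_1-X_0|^2=o(N)$.
Their covariances are at most $CI$.
The covariances differ by $\E[(X_1-X_0)X_1^{\rm T}]+\E[X_0(X_1-X_0)^{\rm T}]$, so
\[
\|c_2HH^{\rm T}+(v_1-v_0)I\|_{\rm F}^2\le C\,\E|X_1-X_0|^2=o(N).
\]
Under eq.~\eqref{eq:notflat}, this forces $c_2=0$ and then $v_1=v_0$.
If instead $\hat v\equiv v_0$, it forces $c_2=0$, because eq.~\eqref{eq:visible} implies $\liminf\|HH^{\rm T}\|_{\rm F}^2/N>0$.

The variables $h_i\cdot X_0$ and $h_i\cdot X_1$ are uniformly sub-Gaussian.
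Their $n$-th cumulants therefore differ by at most $C_n(\E[h_i\cdot(X_1-X_0)]^2)^{1/2}$.
Summing over $i$ with eq.~\eqref{eq:bessel} gives $c_n\sum_{i,j}(h_i\cdot h_j)^n=o(N)$ for $n\ge3$.
Thus $c_n=0$ for all large $n$.
The cumulant generating functions of $g_1$ and $g_0$ are analytic on $\R$, so they differ by a polynomial.
Both grow at most quadratically, so this polynomial has degree at most two.
It vanishes because $c_1=c_2=0$.
Hence $\beta_1=\beta_0$, a contradiction.
\end{proof}

\subsection{Optimality for fixed model parameters outside the model family}
\label{sec:compound}

The model parameters need not be drawn independently from any prior.
Suppose that their values are fixed and only their order is random.
The natural oracle then knows the list of values, and its posterior mean has the smallest possible risk averaged over orderings.
This is the benchmark of compound decision theory~\cite{greenshtein}.

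\begin{theorem}[Compound optimality]\label{th:compound}
Assume eq.~\eqref{eq:design}.
Let $a$ be a uniformly random permutation of a deterministic vector whose empirical law $g_N^\star\in\mathcal G_L$ converges to $g_0$, and let $d=Ha+\sqrt{v_0}\,z$.
Then Theorem~\ref{th:main}(i) and Theorem~\ref{th:consistency} remain true under their respective hypotheses, with $\pi_{\beta_0,j}$ and $\bar a_{\beta_0}$ replaced by the actual conditional law of $a_j$ and conditional mean of $a$ given $d$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:compound}]
Let $p^\star$ and $Q'$ be the actual data density and the actual law of $([a],d)$.
Enlarge $r_N$ so that $W_2(g_N^\star,g_0)\le r_N$.
Since $|a_j|\le L\sqrt{\ln2M}$, the rounded vector takes $n_0=O(\sqrt{N\ln N})$ distinct values.
Its law is that of a rounded i.i.d.\ sample from $g_N^\star$, conditioned on having exactly its expected frequencies.
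This event has probability at least $(M+1)^{-n_0}=e^{-o(N)}$~\cite[Theorem~11.1.4]{cover}.
The upper bounds in eqs.~\eqref{eq:Sprior} and~\eqref{eq:Snoise} below therefore give $Q'\le e^{o(N)}P_{\beta_N^+}$.

For $\beta'=\beta_N^-$ or $\beta'=\beta_0$, eqs.~\eqref{eq:pseudo} and~\eqref{eq:continuity} then give
\[
\KL(p^\star\|p_{\beta'})=\KL(p^\star\|p_{\beta_N^+})+\E_{Q'}\ln\frac{p_{\beta_N^+}}{p_{\beta'}}
=\KL(p_{\beta_N^+}\|p_{\beta'})+o(N)=o(N).
\]
Thus eq.~\eqref{eq:truth} holds.
Since also $|a|^2\le CN$, the proof of Theorem~\ref{th:main}(i) applies unchanged.
We have further obtained $\ln(p^\star/p_{\beta_0})=o_p(N)$ and $p^\star\le e^{o(N)}p_{\beta_N^+}$ with $\beta_N^+\to\beta_0$.
These two facts suffice for the derivation of eq.~\eqref{eq:W2close}, so the proof of Theorem~\ref{th:consistency} applies as well.
\end{proof}

\subsection{Nonlinear forward maps and the role of first-order transitions}
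\label{sec:nonlinear}

Now let the signal be $x=f(a)$, where $f:\R^M\to\R^N$ is $L$-Lipschitz, $f(0)=0$ and $N/L\le M\le LN$.
The results of \S\ref{sec:prelim}, Lemma~\ref{le:nogain} and eqs.~\eqref{eq:signalstability}, \eqref{eq:yosida}, \eqref{eq:bracket} and~\eqref{eq:ui} used no other property of $a\mapsto Ha$.
They show that regularity is exactly the condition for stability of the posterior mean of the signal.

\begin{theorem}[Characterization of regularity, and optimality for the signal]\label{th:nonlinear}
For such forward maps and $\beta_0\in\mathcal B_L$, the following are equivalent.
In (b) and (c), $P$ and $m$ refer to the hyperparameter $(g_0,v_N)$.
\begin{enumerate}
\item[(a)] $\beta_0$ is regular.
\item[(b)] For every $v_N\to v_0$ and every $Q$ with the data marginal of $P$ and $\KL(Q\|P)=o(N)$, we have $\E|\E_Q[x|d]-m(d)|^2=o(N)$.
\item[(c)] For every $v_N\to v_0$ and $\eta>0$, there are maps $U$, with Lipschitz constants bounded in $N$, such that $\E|U(d)-m(d)|^2\le\eta N$ for all large $N$.
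\end{enumerate}
When they hold, every consistent estimate in $\mathcal B_L$ satisfies $\E|m_{\hat\beta}(d)-x|^2=R(\beta_0)+o(N)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:nonlinear}]
Equations~\eqref{eq:regularN} and~\eqref{eq:signalstability} show that (a) implies (b).

If (c) fails, then for some $v_N$, some $\eta>0$ and every $\rho>0$, we have $\E|m_\rho-m|^2>\eta N$ infinitely often.
This persists along some sequence $\rho_N\to0$.
Since $\KL(Q_{\rho_N}\|P)\le C\rho_NN$, property (b) fails.

If (a) fails, there are $c>0$ and $\epsilon_N\to0$ with $R(g_0,v_0+\epsilon_N)-R(g_0,v_0-\epsilon_N)\ge cN$ infinitely often.
Suppose that (c) holds, and take $U$ for $v_N=v_0-\epsilon_N$ and $\eta=c/2$.
Its risk at that noise level is at most $R(g_0,v_0-\epsilon_N)+cN/2$.
Adding noise of variance $2\epsilon_N$ changes the risk of the Lipschitz map $U$ by $o(N)$.
Then $U$ beats the Bayes risk at $v_0+\epsilon_N$, which is impossible.
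Hence (c) implies (a).

For the last assertion, repeat the first two lines of eq.~\eqref{eq:core} with $F=f$, $U=m_\rho$ and $\lambda=(v-\epsilon)^{-1}-v^{-1}$.
In the notation of \S\ref{sec:main}, every $Q$ with $\KL(Q\|P)=o(N)$ satisfies
\[
\E_Q\big|\E_Q[x|d]-m_\rho(d)\big|^2\le\E|m_\rho-m|^2+R(v)-R(v-\epsilon)+o(N).
\]
By eqs.~\eqref{eq:regularN} and~\eqref{eq:yosida}, the right-hand side is eventually below any prescribed multiple of $N$ if $\rho$ and $\epsilon$ are small.
Apply this to the laws $Q$ and $Q'$ constructed in the proof of Theorem~\ref{th:main}, with $P=P_{\beta_N^+}$.
Since $|f(a)-f([a])|^2\le C\theta_N^2N$, we obtain $\E|m_{\hat\beta}-m_{\beta_0}|^2=o(N)$.
This quantity is the excess risk.
\end{proof}

\section{Discussion and conclusions}

For linear models with a design of bounded norm and an i.i.d.\ sub-Gaussian prior, we have shown that substituting a consistent hyperparameter estimate costs nothing to leading order, provided the true noise level is not a first-order transition.
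The conclusion concerns the posterior marginals as a whole, so it covers error bars as well as point estimates.
It does not depend on how the estimate was obtained.
Variational and moment estimates~\cite{mss,fsww} therefore inherit it whenever they are consistent and confined to a class $\mathcal G_L$.

The hypothesis involves a single scalar function, the oracle risk for the signal, and only at the true prior.
Neither the estimated model nor the mixing of any posterior has to be examined.
Weak side observations are a standard device in the analysis of Bayes-optimal inference~\cite{korada,barbier}, where conclusions are typically obtained first for the perturbed model.
Lemma~\ref{le:marginals} removes the side observation for every design of bounded norm, by recovering each marginal from the score along a line.
The mechanism also differs from the merging of Bayes and empirical Bayes posteriors studied in~\cite{petrone}, where the posterior concentrates at the truth.
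Here it need not concentrate, and the prior affects it to leading order.

Several questions remain open.
At a first-order transition, Theorem~\ref{th:nonlinear} shows that some perturbation of divergence $o(N)$ changes the posterior mean of the signal.
We have not shown that such a perturbation always arises from a consistent hyperparameter estimate.
Our proof gives no rate of convergence, since eq.~\eqref{eq:regular} is qualitative.
It says nothing about computing the posterior, which may be hard at low noise.
Finally, independence of the model parameters enters both the transport inequality and the deconvolution step.
Priors with strong interactions, which can have phase transitions of their own, will require a further idea.

\begin{thebibliography}{99}\small

\bibitem{akaike} H. Akaike (1980). Likelihood and the Bayes procedure. In \emph{Bayesian Statistics} (J. M. Bernardo et al., eds.), 143--166. Valencia University Press.

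\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116, 5451--5460.

\bibitem{bv} F. Bolley and C. Villani (2005). Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.} 14, 331--352.

\bibitem{braymoore} A. J. Bray and M. A. Moore (1987). Chaotic nature of the spin-glass phase. \emph{Phys. Rev. Lett.} 58, 57--60.

\bibitem{brezis} H. Brezis (1973). \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland.

\bibitem{cover} T. M. Cover and J. A. Thomas (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

\bibitem{fgsw} Z. Fan, L. Guan, Y. Shen and Y. Wu (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

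\bibitem{fklls} Z. Fan, J. Ko, B. Loureiro, Y. M. Lu and Y. Shen (2025). Dynamical mean-field analysis of adaptive Langevin diffusions: Replica-symmetric fixed point and empirical Bayes. arXiv:2504.15558.

\bibitem{fsww} Z. Fan, Y. Shen, H. Wang and Y. Wu (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

\bibitem{greenshtein} E. Greenshtein and Y. Ritov (2009). Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.} 57, 266--275.

\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.

\bibitem{hanzhang} Q. Han and C.-H. Zhang (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

\bibitem{jiangzhang} W. Jiang and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.

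\bibitem{korada} S. B. Korada and N. Macris (2010). Tight bounds on the capacity of binary input random CDMA systems. \emph{IEEE Trans. Inform. Theory} 56, 5590--5613.

\bibitem{leedeb} S. Lee and N. Deb (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

\bibitem{marton} K. Marton (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 445--446.

\bibitem{mss} S. Mukherjee, B. Sen and S. Sen (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

\bibitem{petrone} S. Petrone, J. Rousseau and C. Scricciolo (2014). Bayes and empirical Bayes: Do they merge? \emph{Biometrika} 101, 285--302.

\bibitem{pw} Y. Polyanskiy and Y. Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 3992--4002.

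\bibitem{raphan} M. Raphan and E. P. Simoncelli (2011). Least squares estimation without priors or supervision. \emph{Neural Comput.} 23, 374--420.

\bibitem{reevespfister} G. Reeves and H. D. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory} 65, 2252--2283.

\bibitem{robbins} H. Robbins (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 157--163.

\bibitem{sato} D. SK Sato and Y. Fukahata (2022). A proof of consistency and model-selection optimality on the empirical Bayes method. arXiv preprint.

\bibitem{stam} A. J. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.

\end{thebibliography}

\section*{Derivation of ineq.~(\ref{eq:bracket})}
\renewcommand{\theequation}{S.\arabic{equation}}
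\setcounter{equation}{0}

Write $\beta_*=(g_*,v_*)$, and first fix a small mesh $\theta>0$.
Partition $\R$ into intervals $I_i$ of length $\theta$ whose endpoints are not atoms of $g_*$.
Let $[t]$ be the midpoint $t_i$ of the interval containing $t$, and let $[g]$ be the image of $g$ under this map.
Let $w_i^+$ and $w_i^-$ be the supremum and infimum of $g(I_i)$ over $g\in\mathcal G_L$ with $W_2(g,g_*)\le r_N$.

As $N\to\infty$, both $w_i^\pm$ tend to $g_*(I_i)$.
They are also bounded by $2\exp(-(|t_i|-\theta)_+^2/L^2)$.
By dominated convergence, $\sum_iw_i^\pm\to1$, and the normalized laws $g^\pm\propto\sum_iw_i^\pm\delta_{t_i}$ converge to $[g_*]$ together with their integrals of $e^{t^2/4L^2}$.
For $g_*$ this integral is at most $2^{1/4}$, so for $[g_*]$ it is below $2$ when $\theta$ is small.
We now let $\theta=\theta_N\ge N^{-1/2}$ tend to zero slowly enough.
This gives $g_N^\pm\to g_*$ in $\mathcal G_{2L}$ such that, uniformly over the above $g$,
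\begin{equation}
(1-o(1))\,g_N^-\le[g]\le(1+o(1))\,g_N^+ .
\label{eq:Sprior}
\end{equation}

Next put $v_N^+=(v_*+r_N)(1+\theta_N)$ and $v_N^-=(v_*-r_N)/(1+\theta_N)$.
Let $x$ and $x'$ be the signals of $a$ and $[a]$, so that $|x-x'|^2\le C\theta_N^2N$.
For every $y$,
\[
|y-x'|^2\le(1+\theta_N)|y-x|^2+(1+1/\theta_N)|x-x'|^2\le(1+\theta_N)|y-x|^2+C\theta_NN ,
\]
and the same holds with $x$ and $x'$ exchanged.
Let $\phi_v$ be the density of $\mathcal N(0,vI_N)$.
For $|v-v_*|\le r_N$, the normalizing constants of $\phi_v$ and $\phi_{v_N^\pm}$ differ by factors $e^{o(N)}$.
Hence, uniformly in $a$, $y$ and such $v$,
\begin{equation}
e^{-o(N)}\phi_{v_N^-}(y-x')\le\phi_v(y-x)\le e^{o(N)}\phi_{v_N^+}(y-x').
\label{eq:Snoise}
\end{equation}
Integrate eq.~\eqref{eq:Snoise} against $g^{\otimes M}$ over a cell $\{a:[a]=k\}$, and apply eq.~\eqref{eq:Sprior} in each of the $M$ coordinates.
This gives ineq.~\eqref{eq:bracket} with $\beta_N^\pm=(g_N^\pm,v_N^\pm)$.

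\end{document}
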